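# A Statistical Query Barrier for Improving the ℓ₁ Penalized Support Vector Machine

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far the rates of the ℓ₁ penalized support vector machine can be improved when the design is uniform on a binary cube and Bayes rule has $N$ non-zero Walsh coefficients. Let $n$ be the sample size, let $N=\lfloor n^\theta\rfloor$ with $1/2<\theta<1$, and let the size of the cube be polynomial in $n$ and of larger order than $n$. We show that polynomially many statistical queries, answered at the accuracy of the sample, cannot beat the rate $N/n$. Exhaustive search does beat it for margin parameters $\kappa<2$. Up to logarithms, the support vector machine attains $N/n$ at $\kappa=1$, and a new polynomial time estimator attains it for all $\kappa\le 3/2$. For $\kappa\ge3/2$, the new estimator is minimax in $L_1$ distance to Bayes rule, up to logarithms.¹

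¹ *AMS 2020 subject classifications.* Primary 62H30, secondary 62C20, 68Q32.
*Key words and phrases.* Binary classification, computational lower bound, margin, sparsity, statistical query, Walsh system.

## 1 Introduction

A feature $X$ and a label $Y\in\{-1,+1\}$ are drawn from an unknown distribution $P$, and $n\geq 8$ independent copies of the pair are observed. Let $\eta(x)=P(Y=1|X=x)$ and $g=2\eta-1$. Bayes rule is $f^*=\operatorname{sign}g$, with $\operatorname{sign}0=+1$.

Throughout, the law $Q$ of $X$ is uniform on the cube $\mathcal X=\mathbf F_2^d$, which has $m=2^d$ points, and $\|\cdot\|_p$ is the $L_p(Q)$ norm. The base functions are the $m$ Walsh functions $\psi_a(x)=(-1)^{a\cdot x}$, $a\in\mathbf F_2^d$. They are the $d$-fold products of the first two Haar functions, and form an orthonormal basis. We write

$$\alpha_a(f)=\int f\psi_a\,dQ,\qquad I(f)=\sum_a|\alpha_a(f)| .$$

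Let $\mathcal F$ be the set of all $f:\mathcal X\to[-1,1]$. On $\mathcal F$, the hinge loss $(1-yf(x))_+$ is linear. The excess hinge risk is therefore

$$\mathcal E(f)=\int g\,(f^*-f)\,dQ=\int|g|\,|f-f^*|\,dQ .\tag{1}$$

We measure performance by $\mathcal E(f)$ and by $\|f-f^*\|_1$. The excess prediction error equals $\mathcal E(\operatorname{sign}f)/2\le\mathcal E(f)$. Our lower bounds concern $\operatorname{sign}f$, so they apply to prediction error as well.

Tarigan and van de Geer (2004) study the ℓ₁ penalized support vector machine (SVM)

$$\hat f_n=\arg\min_{f\in\mathcal F}\Big\{\frac1n\sum_{i=1}^n(1-Y_if(X_i))_++\lambda I(f)\Big\},\qquad \lambda=c\sqrt{\frac{\log n}{n}} .\tag{2}$$

Suppose that $f^*$ has $N$ non-zero coefficients, that the margin parameter is $\kappa\geq1$, and that $m\le n/\log n$. Their Theorem 2.1 and Lemma 3.2 then bound $\mathcal E(\hat f_n)$, with large probability, by a multiple of

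$$\Big(\frac{N\log n}{n}\Big)^{\frac{\kappa}{2\kappa-1}} .\tag{3}$$

For wavelets, with $N$ the dimension of a resolution level, the same theorem has the larger exponent $\kappa/(2\kappa-2)$, and no estimation error at $\kappa=1$. It is natural to ask whether the Walsh system admits these better rates too. Since (2) is motivated by computational feasibility, we ask this both with and without a limit on computation.

Take $N=\lfloor n^\theta\rfloor$ with $1/2<\theta<1$, and let $m$ be polynomial in $n$ with $m/n\to\infty$. Ignoring logarithms, we obtain the following answers.

- Exhaustive search attains the wavelet exponent. At $\kappa=1$ it finds $f^*$ exactly, with large probability.
- No algorithm using polynomially many statistical queries, at the accuracy of the sample, improves on $N/n$. This holds even when labels are flipped with a known constant probability, and is our main result. At $\kappa=1$, the bound (3) is thus optimal among such algorithms.
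- For $\kappa>1$, the rate (3) is sharp for the estimator (2), but a sequence of linear programs does better. It reaches the barrier $N/n$ for all $\kappa\le3/2$. For $\kappa\ge3/2$ it reaches the minimax rate in $L_1$.

Two limitations should be stated. The barrier is proved in the statistical query model, and not for all polynomial time algorithms. Also, for the loss $\mathcal E$ and $\kappa>3/2$, we improve on (3) but do not determine the best feasible exponent.

Statistical queries are due to Kearns (1998). Variance dependent accuracy was introduced by Feldman et al. (2017). The classical lower bound for parities (Blum et al. (1994)) says nothing here, because we allow enough queries to examine every $\psi_a$.

The closest work on sparse Walsh expansions is the following. Haviv and Regev (2016) show that $O(dN\log N)$ noiseless examples determine $f^*$, and our analysis of exhaustive search rests on their counting theorem. Without noise, a sample size nearly linear in $N$ also suffices in time polynomial in $m$ (Rudelson and Vershynin (2008)). With random outliers, the linear program of Chen and De (2020) uses about $N^2$ examples. We show that under label noise, the square is necessary for exact recovery by polynomially many statistical queries, when $m\ge N^2$.

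Other computational lower bounds concern different models. Zhang, Wainwright and Jordan (2014) treat sparse regression with badly conditioned designs. Diakonikolas et al. (2023) treat noisy halfspaces, where Bayes rule is only the sign of a linear function. Here the system is orthonormal, the design is known, and there is no approximation error.

Section 2 states the two main theorems, and Section 3 examines their conditions. Section 4 compares the resulting rates when $N$ is a power of $n$. The theorems are proved in Sections 5 and 6.

## 2 Conditions and main theorems

We keep the margin condition of Tarigan and van de Geer (2004), and assume exact sparsity.

**Condition A.** *For given $\kappa\ge1$ and $\sigma>0$, every $f\in\mathcal F$ satisfies $\mathcal E(f)\ge(\|f-f^*\|_1/\sigma)^\kappa$.*

**Condition S.** *At most $N$ of the coefficients $\alpha_a(f^*)$ are non-zero.*

A *query* is a function $\phi:\mathcal X\times\{-1,+1\}\to[-1,1]$. An answer is *valid at accuracy $\nu$* if it differs from $E\phi(X,Y)$ by at most

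$$\max\Big\{\frac1\nu,\ \sqrt{\frac{\operatorname{Var}\phi(X,Y)}{\nu}}\Big\}.\tag{4}$$

Thus $\nu$ plays the role of a sample size. A *query algorithm* sees $P$ only through valid answers to its queries. It may be randomized, may choose queries adaptively, and may compute without limit between queries. Its guarantees must hold for all valid answers.

**Theorem 2.1** *Let $j\ge3$ be an integer, let $0<h\le1/2$, and put $\nu_*=2^{36j}h^2\nu$. Suppose that*

$$m\ge\nu_*,\qquad 2\sqrt{\nu_*}\le N\le\nu_*/32 .\tag{5}$$

*Consider any algorithm making at most $(\nu_*/N)^{j-2}$ queries at accuracy $\nu$. There are a distribution satisfying Condition S with $|g|\equiv h$, and a rule for giving valid answers, such that with probability at least $2/3$ the output $\hat f$ satisfies*

$$Q(\operatorname{sign}\hat f\ne f^*)\ \ge\ \frac{N}{16\nu_*} .\tag{6}$$

**Remark 2.1** If $|g|\equiv h\le1/2$, then $\mathcal E(f)=h\|f-f^*\|_1\le1$. So Condition A holds with $\sigma=1/h$ for every $\kappa\ge1$. For fixed $j$, Theorem 2.1 gives lower bounds of order $\sigma^2N/\nu$ in $L_1$, and $\sigma N/\nu$ in excess risk.

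**Remark 2.2** Fix $h$, and let $N\asymp\nu^\theta$ with $1/2<\theta<1$. Any polynomial number of queries is then covered by a fixed $j$, provided $m\ge\nu_*$. If $m\ge\nu^{1+\delta}$ with $0<\delta<2\theta-1$, we may take $j=\lfloor\delta\log_2\nu/36\rfloor$. This shows that gaining a factor of order $\nu^\delta$ over $N/\nu$ requires $\nu^{c'\log\nu}$ queries, for some $c'>0$.

For the upper bound, let $t=N/\nu$ and

$$\rho=\begin{cases}t& \kappa<3/2\\ t\log^2\nu&\kappa=3/2\\ t^{1/(2\kappa-2)}&\kappa>3/2 .\end{cases}$$

**Theorem 2.2** *Let $\nu\ge\max\{N,3\}$. There is a deterministic query algorithm, which uses $N$ but not $\kappa$ or $\sigma$, with the following properties. It runs in $O(\log^2\nu)$ rounds, each with $m$ queries and two linear programs of size polynomial in $m$. Under Conditions A and S, its $\pm1$ valued output $\tilde f$ satisfies*

$$\|\tilde f-f^*\|_1\le C\rho,\qquad \mathcal E(\tilde f)\le C\sqrt{t\rho},\tag{7}$$

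*with $C=C(\kappa,\sigma)$. For $\kappa=1$ the two bounds may be taken as $C\sigma^2t$ and $C\sigma t$, with $C$ universal. If the first bound is less than $1/(2N)$, then $\tilde f=f^*$.*

For $\kappa<3/2$, $\sigma\ge2$ and fixed $j$, the two theorems agree up to constants in the range (5), when $N\le\nu$.

## 3 A discussion of the conditions

### 3.1 On the query model

The estimator (2) fits in the query model. It uses the data only through the empirical means of the $m$ functions $y\psi_a(x)$, and it needs them only to within $\lambda/2$. This is guaranteed at accuracy $\nu=4/\lambda^2\ge1$.

To see this, we specialize the argument of Tarigan and van de Geer (2004, Lemma 5.1). Suppose all $m$ errors are at most $\lambda/2$, and let $S=\{a:\alpha_a(f^*)\neq0\}$. Comparing the criterion at $\hat f_n$ and $f^*$ gives

$$\begin{aligned}\mathcal E(\hat f_n)&\le\tfrac\lambda2I(\hat f_n-f^*)+\lambda I(f^*)-\lambda I(\hat f_n)\\&\le\tfrac{3\lambda}2\sum_{a\in S}|\alpha_a(\hat f_n-f^*)|\le\tfrac{3\lambda}{2}\sqrt{2N\|\hat f_n-f^*\|_1}.\end{aligned}$$

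By Condition A,

$$\|\hat f_n-f^*\|_1\le C(N\lambda^2)^{\frac1{2\kappa-1}},\qquad\mathcal E(\hat f_n)\le C(N\lambda^2)^{\frac\kappa{2\kappa-1}} .\tag{8}$$

At $\kappa=1$ we get $\mathcal E(\hat f_n)\le18\sigma N/\nu$. This matches Remark 2.1, including the dependence on $\sigma$.

Conversely, the algorithm of Theorem 2.2 can be run on a sample.

**Lemma 3.1** *Let $m\le n^D$ and let $n$ be large. With $\nu=c_Dn/\log^3n$, the queries of Theorem 2.2 can be answered by sample means that are all valid with probability at least $1-1/n$.*

**Proof.** Give each round its own batch of $n'\asymp n/\log^2n$ observations. The queries of a round depend only on earlier batches. Put $x=(D+3)\log n$. By Bernstein's inequality, a batch mean errs by more than

$$\sqrt{2x\operatorname{Var}\phi/n'}+4x/(3n')$$

with conditional probability at most $2e^{-x}$. This is at most (4) when $n'\ge8\nu x$. Sum over the $O(m\log^2n)$ queries. □

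### 3.2 On the range of $m$ and $N$

Both lower limits in (5) are needed, apart from constants. If $m<h^2\nu$, the queries $y1\{x=x_0\}$ reveal $f^*(x_0)$ for every $x_0$. If $N$ is at most a small multiple of $h\sqrt\nu$, then Theorem 2.2 recovers $f^*$.

Now let $N\ge128$ and $m\ge N^2/4$, and choose $\nu_*=N^2/4$ in Theorem 2.1. Exact recovery with $(N/4)^{j-2}$ queries is then impossible at accuracy $\nu\le2^{-36j-2}N^2/h^2$. By the next lemma, a sample size of order $N\log^2n/h^2$ suffices for exhaustive search when $m$ is polynomial in $n$.

### 3.3 On the restriction of computation

Let $\check f_n$ minimize the number of misclassifications over all $\pm1$ valued functions with at most $N$ non-zero coefficients. We use two facts about this class (Haviv and Regev (2016), Claim 2.2 and Theorem 1.1). Distinct members differ on a set of measure at least $1/(2N)$. For $x\ge1/(2N)$, at most $\exp[Cd\,xN\log(N+1)]$ members differ from a given one on a set of measure at most $x$, where $C$ is universal.

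**Lemma 3.2** *Assume Conditions A and S, $m\le n^D$, and $t_0=N\log^2n/n\le1$. With probability at least $1-1/n$,*

$$\mathcal E(\check f_n)\le C_D\sqrt{t_0}\,\|\check f_n-f^*\|_1 .\tag{9}$$

*On this event, if $\kappa=1$ and $C_D\sigma\sqrt{t_0}<1$, then $\check f_n=f^*$. If $\kappa>1$, then*

$$\|\check f_n-f^*\|_1\le Ct_0^{\frac1{2\kappa-2}},\qquad\mathcal E(\check f_n)\le Ct_0^{\frac\kappa{2\kappa-2}},$$

*with $C=C(D,\kappa,\sigma)$, and $\check f_n=f^*$ when the first bound is below $1/N$.*

**Proof.** Take a competitor $f$ with $Q(f\ne f^*)=x\ge1/(2N)$. The variable $Y(f-f^*)(X)$ is bounded by 2 and has second moment $4x$. Put $H=C'xN\log^2n$. By Bernstein's inequality, outside probability $2e^{-H}$ its sample mean is within

$$C(\sqrt{xH/n}+H/n)\le C''x\sqrt{t_0}$$

of its expectation. There are at most $m$ values of $x$, and $H\ge C'\log^2n/2$. For $C'=C'(D)$ large, the counting bound therefore makes the total exceptional probability at most $1/n$. The definition of $\check f_n$ and (1) give (9). The rest follows from Condition A and the separation of the competitors. □

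The exponent $\kappa/(2\kappa-2)$ is familiar from Audibert and Tsybakov (2007), and Assouad's method shows that it is sharp here. We need the following observation:

$$|g|\ge Q(A)^{\kappa-1}\text{ on a set }A\text{ and }|g|\ge\tfrac12\text{ off }A\ \Longrightarrow\ \text{Condition A for all }\sigma\ge4 .\tag{10}$$

Indeed, let $x_1\le2Q(A)$ and $x_2\le2$ be the integrals of $|f-f^*|$ over $A$ and its complement. Then $\mathcal E(f)\ge(x_1/2)^\kappa+(x_2/2)^\kappa\ge((x_1+x_2)/4)^\kappa$.

**Lemma 3.3** *Let $\kappa>1$, $\sigma\ge4$, $N\le\min\{m,n\}$ and $(N/2)^{2\kappa-1}\ge4n$. For every estimator $\hat f$, there is a distribution satisfying Conditions A and S for which*

$$\mathbb E\,Q(\operatorname{sign}\hat f\ne f^*)\ge c_\kappa(N/n)^{\frac1{2\kappa-2}},\qquad\mathbb E\,\mathcal E(\operatorname{sign}\hat f)\ge c_\kappa(N/n)^{\frac\kappa{2\kappa-2}} .$$

**Proof.** Let $N_0\in(N/2,N]$ be a power of two. The first $\log_2N_0$ coordinates divide $\mathcal X$ into $N_0$ cells. A function that is constant on cells has at most $N_0$ non-zero coefficients.

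Put $z=\sqrt{N_0/(4n)}$, and let $A$ be a union of $\lfloor N_0z^{1/(\kappa-1)}\rfloor\ge1$ cells. Take $g=1/2$ off $A$, and $g=\pm z$ on the cells of $A$, with independent fair signs. Then (10) applies.

Changing one sign changes the law of the sample by Kullback–Leibler divergence at most $3nz^2/N_0=3/4$. By Pinsker's inequality, the total variation distance is below $2/3$. Hence, on average over the signs, each point of $A$ is misclassified with probability at least $1/6$. For some choice of signs, the misclassified part of $A$ thus has expected measure at least $Q(A)/6\ge z^{1/(\kappa-1)}/12$. Both claims follow. □

## 4 An example: polynomial sparsity

Fix $1/2<\theta<1$, $D\geq1$, $\kappa\ge1$ and $\sigma\ge4$. In this section $n$ is large,

$$N=\lfloor n^\theta\rfloor,\qquad \frac{n}{2\log n}\le m\le n^D,$$

and the constant in (2) is fixed with $c^2\ge8(D+2)$. Let $\Omega$ be the event that all $m$ empirical means of $Y\psi_a(X)$ are within $\lambda/2$ of their expectations. By Hoeffding's inequality, $\mathbb P(\Omega)\ge1-1/n$. On $\Omega$ we have (8). We first show that (8) describes the estimator correctly.

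**Lemma 4.1** *Let $\kappa>1$. There is a distribution satisfying Conditions A and S such that, on $\Omega$, we have $\hat f_n\equiv1$ and*

$$\|\hat f_n-f^*\|_1\ge c'(N\lambda^2)^{\frac1{2\kappa-1}},\qquad\mathcal E(\hat f_n)\ge c'(N\lambda^2)^{\frac\kappa{2\kappa-1}},$$

*where $c'>0$ does not depend on $n$.*

**Proof.** Let $0<\epsilon\le1$ be a small constant. Let $q=2^{-k}$ be the largest power of two not exceeding $\epsilon(N\lambda^2)^{1/(2\kappa-1)}$. Then $q\to0$ at a polynomial rate, while $Nq\to\infty$ and $mq/N\to\infty$. Let $\ell$ be the largest integer with $2^{2\ell+k}\le N$, so that $2^{-k-\ell}\le2\sqrt{q/N}$.

Choose a constant $j$, independent of $\epsilon$, with $2mq^j<1$. Apply Lemma 5.2 below to each $\psi_a$. This gives a set $A$ such that $1-2\cdot1_A$ has at most $N$ non-zero coefficients and

$$\max_a|\alpha_a(1_A-q)|\le\gamma:=2^{16j+1}\sqrt{q/N}=o(q).$$

In particular $Q(A)\sim q$. Put $z=Q(A)^{\kappa-1}$, and let $g=-z$ on $A$ and $g=1/2$ elsewhere. Condition A holds by (10). For $\epsilon$ small enough, $\gamma z/\lambda\le1/4$.

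Write $\hat f_n=1-2u$ with $0\le u\le1$, and set

$$U_0=\int u\,dQ,\qquad U_A=\int_Au\,dQ,\qquad U_1=\sum_{a\ne0}|\alpha_a(u)| .$$

We have $I(\hat f_n)\ge1-2U_0+2U_1$ and $\int gu\,dQ=U_0/2-(1/2+z)U_A$. Comparing the criterion at $\hat f_n$ and at the constant 1 therefore gives, on $\Omega$,

$$\Big(\frac12-\frac{3\lambda}2\Big)U_0+\frac\lambda2U_1\le\Big(\frac12+z\Big)U_A .$$

For large $n$ this implies $U_0\le2U_A$. Since $U_0\ge U_A$, it also implies $U_1\le(2z/\lambda+3)U_A$. By Parseval's identity,

$$U_A\le Q(A)U_0+\gamma U_1\le\big(2Q(A)+\tfrac12+3\gamma\big)U_A .$$

So $U_A=0$, and then $U_0=0$. The two losses equal $2Q(A)$ and $2Q(A)^\kappa$. □

**Corollary 4.1** *In the setting of this section, the largest expected losses under Conditions A and S are at most $(N/n)^e$ times a power of $\log n$, with the following exponents $e$.*

| Estimator | $L_1$ distance | Excess risk |
|---|---|---|
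| ℓ₁ penalized SVM | $1/(2\kappa-1)$ | $\kappa/(2\kappa-1)$ |
| $\tilde f$, for $\kappa\le3/2$ | $1$ | $1$ |
| $\tilde f$, for $\kappa\ge3/2$ | $1/(2\kappa-2)$ | $(2\kappa-1)/(4\kappa-4)$ |
| Exhaustive search, for $\theta(2\kappa-1)\ge1$ | $1/(2\kappa-2)$ | $\kappa/(2\kappa-2)$ |

*For $\kappa>1$ the first row is exact. If $m/n\to\infty$, no algorithm making polynomially many queries at accuracy $\nu=n$ has an exponent above 1, for any $\kappa$. If $\theta(2\kappa-1)>1$, the last row is minimax, and in particular so is the $L_1$ exponent in the third row. If $\theta(2\kappa-1)<1$, exhaustive search returns $f^*$ with probability at least $1-1/n$.*

**Proof.** The upper bounds follow from (8), Theorem 2.2 with Lemma 3.1, and Lemma 3.2. The exceptional events contribute at most $2/n$, which is negligible in each row. The lower bounds are Lemma 4.1, Theorem 2.1 with $h=1/\sigma$, and Lemma 3.3. □

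**Remark 4.1** The barrier also occurs under the restriction $m\le n/\log n$ of Tarigan and van de Geer (2004), where all their Conditions A–D hold. Take $\nu=n/\log n$, which is more accuracy than (8) requires. Then (5) holds with $h=1/\sigma$ for any fixed $\sigma\ge2^{18j+1}$.

## 5 Proof of Theorem 2.1

We hide a set $A$ of measure about $q=2^{-k}$, and let Bayes rule be $-1$ on it. Fix integers $k\ge1$ and $\ell\ge0$ with $s=k+\ell\ge6$, and put

$$b=\max\{2^{-s},m^{-1/2}\},\qquad p=\lfloor s/3\rfloor\ge s/4 .$$

A *random affine map* is a map $x\mapsto Bx+v$ over $\mathbf F_2$, where the entries of $B$ and $v$ are independent fair bits. Its values at affinely independent points are independent and uniform.

Take independent random affine maps $\pi:\mathcal X\to\mathbf F_2^\ell$ and $\pi_c:\mathcal X\to\mathbf F_2^k$, $c\in\mathbf F_2^\ell$. Define

$$V_c=\{x:\ \pi(x)=c,\ \pi_c(x)=0\},\qquad A=\bigcup_cV_c,\qquad f_A=1-2\cdot1_A .$$

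Each $1_{V_c}$ is a product of $s$ factors $(1\pm\psi_a)/2$. It is thus spanned by at most $2^s$ Walsh functions, including the constant. The $V_c$ are disjoint, so $f_A$ has at most $2^{s+\ell}$ non-zero coefficients.

Two distinct points are affinely independent. Hence the variables $1_A(x)$ are pairwise independent with mean $q$, both given $\pi$ and unconditionally.

The usual route to a query lower bound goes through the correlation of $1_A-q$ with an independent copy. This correlation has root mean square $q(1-q)/\sqrt m$, which is too large for our purpose when $N\gg\sqrt m$. We therefore bound the effect of a query directly, starting with a single subspace.

**Lemma 5.1** *Let $V$ be the zero set of a random affine map into $\mathbf F_2^s$. If $\|u\|_2\le1$, then*

$$\Big(\mathbb E\Big|\int_Vu\,dQ\Big|^p\Big)^{1/p}\le3b .$$

**Proof.** Put $w=|u|/\sqrt m$. Then $\sum_xw(x)^2\le1$ and $\sum_xw(x)\le\sqrt m$. The set $H=\{w>2^{-p}\}$ has at most $4^p$ points. We have

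$$\Big|\int_Vu\,dQ\Big|\le m^{-1/2}(S'+S''),\qquad S'=\sum_{x\in V\setminus H}w(x),\quad S''=\sum_{x\in V\cap H}w(x).$$

For the small values, expand

$$\mathbb E(S')^p=\sum_{x_1,\dots,x_p\notin H}w(x_1)\cdots w(x_p)\,\mathbb P(x_1,\dots,x_p\in V),$$

and sum first over $x_p$. The affine hull of $x_1,\dots,x_{p-1}$ has at most $2^p$ points, so its points outside $H$ have total weight at most 1. A point outside this hull belongs to $V$ with conditional probability $2^{-s}$, given $x_1,\dots,x_{p-1}\in V$. The sum over $x_p$ thus contributes a factor at most $1+2^{-s}\sqrt m$. Repeating the argument gives

$$\mathbb E(S')^p\le(1+2^{-s}\sqrt m)^p .$$

For the large values, let $J$ be the largest number of affinely independent points in $V\cap H$. A union bound gives $\mathbb P(J\ge i)\le(4^p2^{-s})^i$. Moreover $|V\cap H|\le2^J$, so $S''\le2^{J/2}$ by the Cauchy–Schwarz inequality, and $S''=0$ if $J=0$. Since $s-5p/2\ge s/6\ge1$,

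$$\mathbb E(S'')^p\le\sum_{i\ge1}2^{i(5p/2-s)}\le1 .$$

Minkowski's inequality now gives the bound $2^{-s}+2m^{-1/2}\le3b$. □

The next lemma shows that, after centering, the union of $2^\ell$ such subspaces is hardly more visible than one of them. The stopping time argument is that of Hoffmann-Jørgensen (1974).

**Lemma 5.2** *For every $u:\mathcal X\to\mathbf R$ and every integer $j\ge1$,*

$$\mathbb P\Big(\Big|\int u\,(1_A-q)\,dQ\Big|>2^{16j}\,b\,\|u\|_2\Big)\le2q^j .$$

**Proof.** We may assume $\|u\|_2=1$. The integral equals $\sum_c\xi_c$, where

$$\xi_c=\int_{V_c}u\,dQ-\mathbb E\Big(\int_{V_c}u\,dQ\ \Big|\ \pi\Big).$$

By Lemma 5.1 and Jensen's inequality, $(\mathbb E|\xi_c|^p)^{1/p}\le6b$. Put $T=8j$. Markov's inequality gives

$$\mathbb P\big(\max_c|\xi_c|>6\cdot2^Tb\big)\le2^{\ell-pT}\le2^{s-2sj}\le q^j .\tag{11}$$

Now condition on $\pi$. The $\xi_c$ are then independent and centered. By pairwise independence of the $1_A(x)$, their variances add up to at most $q/m\le qb^2$.

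Order the $\xi_c$, and let $S_i$ be their partial sums. Set $\tau_0=0$. Let $\tau_{r+1}$ be the first $i>\tau_r$ with $|S_i-S_{\tau_r}|>b$, or $\infty$ if there is none. Given any finite value of $\tau_r$, Kolmogorov's inequality shows that $\tau_{r+1}<\infty$ has probability at most $q$. Therefore

$$\mathbb P(\tau_T<\infty)\le q^T\le q^j .\tag{12}$$

Outside the events in (11) and (12), the sum splits into at most $T$ stretches, each of absolute value at most $(1+6\cdot2^T)b$. Finally, $T(1+6\cdot2^T)\le2^{2T}$ for $T\ge8$. □

We complete the proof by the standard device of answering from a reference distribution (see Feldman et al. (2017)).

Let $s$ be the smallest integer with $4^s\ge\nu_*$. Put $\ell=\lfloor\log_2N\rfloor-s$ and $k=s-\ell$. By (5), we have $\nu_*\ge4096$, $N\ge128$, $s\ge6$ and $\ell\ge0$. Also

$$\frac N{8\nu_*}<q=\frac{2^{s+\ell}}{4^s}\le\frac N{\nu_*}\le\frac1{32},\qquad b\le\nu_*^{-1/2} .\tag{13}$$

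Let $P_A$ be the distribution with $g=hf_A$. It satisfies Condition S, because $2^{s+\ell}\le N$. Let $P_0$ be the distribution with $g\equiv h(1-2q)$. Under $P_A$, we answer a query $\phi$ by $E_0\phi$ if this is valid, and by $E_A\phi$ otherwise.

Any query can be written as $\phi(x,y)=v(x)+yu(x)$. Then

$$E_A\phi-E_0\phi=-2h\int u\,(1_A-q)\,dQ,$$

and conditioning on $X$ gives

$$\operatorname{Var}_A\phi\ge(1-h^2)\|u\|_2^2\ge\tfrac34\|u\|_2^2 .$$

By (13), $2^{16j}b\le1/(4h\sqrt\nu)$. So by Lemma 5.2, for fixed $\phi$ the answer $E_0\phi$ is valid outside probability $2q^j$.

Fix the internal randomness of the algorithm, and run it with the answers $E_0\phi$. This produces at most $q^{2-j}$ queries and an output $f_0$, none of which depends on $A$. Outside probability $2q^2$, all these answers are valid for $P_A$. The actual run then coincides with this one, and $\hat f=f_0$.

Finally, $Q(\operatorname{sign}f_0\ne f_A)$ is an average of $m$ pairwise independent indicators, each with mean at least $q$ and variance at most $q$. By Chebyshev's inequality, it is below $q/2$ with probability at most

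$$\frac4{qm}\le\frac{32}N\le\frac14 .$$

Thus (6) holds with probability at least $3/4-2q^2>2/3$, jointly over $A$ and the internal randomness. Some fixed $A$ therefore has the required property. □

## 6 Proof of Theorem 2.2

Call $(f,r)$ a *certified pair* if $f$ is $\pm1$ valued and $\|f-f^*\|_1\le r$. Starting from $(1,2)$, the algorithm improves a certified pair by successive *sweeps*. A sweep labels a third or more of the remaining points, removes them, and continues on the rest. Queries on a small set have small variance, and this compensates for the small margin there.

Labelling a region and continuing on its complement is an idea used for halfspaces by Diakonikolas, Gouleakis and Tzamos (2019). Choosing weights against a whole set of candidates resembles the soft outlier removal of Awasthi, Balcan and Long (2017).

Let $(f^\circ,r)$ be certified, and let $f^\circ_N$ be the sum of the $N$ largest terms in the Walsh expansion of $f^\circ$. By Condition S, $\|f_N^\circ-f^\circ\|_2\le\|f^*-f^\circ\|_2\le\sqrt{2r}$. Hence

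$$I(f_N^\circ-f^*)\le\sqrt{2N}\,\|f_N^\circ-f^*\|_2\le M:=4\sqrt{Nr} .$$

So $f^*$ lies in the polytope

$$\mathcal B=\{f\in\mathcal F:\ I(f-f_N^\circ)\le M\}.$$

A *round* acts on a set $E\subset\mathcal X$ of measure $p\ge1/\nu$, as follows.

1. Query $y\psi_a(x)1_E(x)$ for every $a$, and call the answers $z_a$. Put $L(f)=\sum_az_a\alpha_a(f)$ and $\Delta=2M\sqrt{p/\nu}=8\sqrt{trp}$.
2. Let $\bar f$ maximize $L$ over $\mathcal B$. Put $e=\operatorname{sign}\bar f$ and $\mathcal C=\{f\in\mathcal B:\ L(f)\ge L(\bar f)-\Delta\}$.
3. Over all $w:E\to[0,1]$ with $\int_Ew\,dQ\ge p/2$, compute
$$W=\min_w\ \max_{f\in\mathcal C}\ \int_Ew\,|f-e|\,dQ .$$
For a minimizer $w$, put $G=\{x\in E:\ w(x)\ge1/4\}$.

Step 2 is a linear program. Since $|f-e|=1-ef$ on $\mathcal F$, so is Step 3, after dualizing the inner maximum. Rounding $M$ and $\Delta$ upwards to powers of two keeps the programs rational and affects only the constants below.

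**Lemma 6.1** *In each round, $Q(G)\ge p/3$, and*

$$\int_G|e-f^*|\,dQ\le4W,\qquad\int_E|g|\,|e-f^*|\,dQ\le4\Delta,\tag{14}$$

$$W\le\min\big\{p,\ 48\sigma^\kappa\sqrt{tr}\;p^{3/2-\kappa}\big\}.\tag{15}$$

**Proof.** We have $p/2\le Q(G)+(p-Q(G))/4$, which gives the first claim.

Each answer has error at most $\sqrt{p/\nu}$. So for $f,f'\in\mathcal B$,

$$\Big|L(f)-L(f')-\int_Eg\,(f-f')\,dQ\Big|\le\Delta .$$

Since $g(\bar f-f^*)\le0$, it follows that $L(\bar f)-L(f^*)\le\Delta$. Thus $f^*\in\mathcal C$, which gives the first part of (14).

For every $f\in\mathcal C$,

$$\int_E|g|\,|f-f^*|\,dQ\le L(f^*)-L(f)+\Delta\le2\Delta .$$

Together with the pointwise bound $|e-f^*|\le2|\bar f-f^*|$, this gives the second part of (14). It also gives

$$\int_E|g|\,|f-e|\,dQ\le6\Delta,\qquad f\in\mathcal C .\tag{16}$$

Let $z$ be a median of $|g|$ on $E$, and let $p'\ge p/2$ be the measure of $E\cap\{|g|\le z\}$. Apply Condition A to the function obtained by reversing the sign of $f^*$ on that set. This yields $2zp'\ge(2p'/\sigma)^\kappa$, so that $z\ge p^{\kappa-1}/\sigma^\kappa$.

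The weight $w=1\{|g|\ge z\}$ is admissible in Step 3. Hence (16) gives $W\le6\Delta/z$. The weight $w\equiv1/2$ gives $W\le p$. This proves (15). □

A sweep starts from $E_0=\mathcal X$. It performs a round on $E_i$, with results $e_i,G_i,W_i,\Delta_i$, and sets $E_{i+1}=E_i\setminus G_i$. It stops when the remaining set has measure less than $1/\nu$. It returns the function $f'$ equal to $e_i$ on $G_i$ and to $+1$ on the remainder, together with

$$r'=4\sum_iW_i+2/\nu .$$

The measures $p_i=Q(E_i)$ satisfy $p_{i+1}\le2p_i/3$. A sweep therefore has $O(\log\nu)$ rounds.

**Lemma 6.2** *The pair $(f',r')$ is certified. For $r_*=C\rho$, with $C=C(\kappa,\sigma)\geq1$ large enough,*

$$r'\le\tfrac12\max\{r,r_*\},\qquad\mathcal E(f')\le175\sqrt{tr}+2t .$$

*For $\kappa=1$, one may take $r_*=C\sigma^2t$ with $C$ universal.*

**Proof.** Certification follows from (14). So does

$$\mathcal E(f')\le4\sum_i\Delta_i+2/\nu\le32\sqrt{tr}\sum_{i\ge0}(2/3)^{i/2}+2t\le175\sqrt{tr}+2t .$$

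Put $\bar r=\max\{r,r_*\}$. By (15),

$$r'\le2t+4\sum_i\min\big\{p_i,\ 48\sigma^\kappa\sqrt{t\bar r}\,p_i^{3/2-\kappa}\big\}.$$

If $\kappa<3/2$, the sum is dominated by a geometric series, and $r'\le2t+C_\kappa\sigma^\kappa\sqrt{t\bar r}$. If $\kappa=3/2$, the same holds with an extra factor $\log\nu$ in the last term. In both cases $r'\le\bar r/2$ for $C$ large. For $\kappa=1$, Condition A forces $\sigma\ge1$, and $r_*=C\sigma^2t$ suffices.

If $\kappa>3/2$, the measures $p_i\le\bar r/100$ add up to at most $3\bar r/100$. For the other indices, $p_i^{3/2-\kappa}$ increases at least geometrically and stays below $(\bar r/100)^{3/2-\kappa}$. Hence

$$r'\le2t+\frac{12}{100}\,\bar r+C_\kappa\sigma^\kappa\,\bar r\,\frac{\sqrt t}{\bar r^{\,\kappa-1}} .$$

Since $t\le\rho=t^{1/(2\kappa-2)}$, this is again at most $\bar r/2$ for $C$ large. □

Start from the certified pair $(1,2)$. After $\lceil\log_2\nu\rceil+1$ sweeps, Lemma 6.2 gives $r\le\max\{1/\nu,r_*\}=r_*$. One more sweep gives a certified pair $(f',r')$ with $r'\le r_*$ and $\mathcal E(f')\le177\sqrt{tr_*}$. If $r'\ge1/(2N)$, the algorithm returns $\tilde f=f'$, and (7) holds.

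If $r'<1/(2N)$, it deletes all coefficients of $f'$ of absolute value at most $r'$, and returns the sign of what remains. Every coefficient of $f'$ is within $r'$ of that of $f^*$. So the deletion removes all terms outside the support of $f^*$, and leaves an error at most $2r'$ in each of the others. The remaining function is uniformly within $2Nr'<1$ of $f^*$, and therefore $\tilde f=f^*$. □

**Remark 6.1** Knowledge of $N\le\nu/2$ is not needed for the $L_1$ bound. One can intersect confidence sets, as in Goldenshluger and Nemirovski (1997).

Run the algorithm for each power of two $N'\le\nu$, and abandon a run if $\mathcal B$ is empty. Each finished run gives an $L_1$ ball with center $f'$ and radius $r'$. Take the smallest $N'$ such that all runs from $N'$ upwards finish and their balls have a common point in $\mathcal F$. Return such a point, found by linear programming.

All balls with $N'\ge N$ contain $f^*$. So the output lies in the ball of the power of two in $[N,2N)$, and is within $O(\rho)$ of $f^*$. Since $\mathcal E(f)\le\|f-f^*\|_1$, for $\kappa<3/2$ the barrier of Theorem 2.1 is attained in both losses without knowing $N$, $\kappa$ or $\sigma$.
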